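# One Random Shift in Active Regression: A Counterexample and Short Proofs of Three Corrected Statements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Teytaud, Gelly and Mary (2007) state that one uniform random shift of any sequence with dispersion $O(n^{-1/d})$ and vanishing discrepancy allows every measurable target with values in $[0,1]$ to be learnt almost surely in $L^2$. This statement cannot be proved at full strength, because it is false. In every dimension we give an explicit sequence that meets the hypotheses and for which every measurable learner fails on some target. We then give proofs, of a few lines each, of three corrected statements: (i) under the original hypotheses, convergence holds in mean; (ii) under the original hypotheses, it holds almost surely if the shift is occasionally renewed using a second random vector; (iii) with a single shift, it holds almost surely if vanishing discrepancy is replaced by a one-sided strong law of large numbers.

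## 1 INTRODUCTION

A blind sampler chooses its query points without looking at their labels. Evenly spread deterministic points suit smooth targets, but a measurable target can be altered on all of them without changing its class in $L^2$. The usual remedy is to translate the whole sequence by one uniform random vector (Cranley and Patterson, 1976).

The main theorem of (Teytaud et al., 2007), their Theorem 2.4, says that this remedy suffices. It concerns deterministic sequences $y_0,y_1,\dots$ in $[0,1]^d$ with small dispersion and vanishing discrepancy:

$$\sup_{x\in[0,1]^d}\ \min_{1\le i\le n}|x-y_i|=O(n^{-1/d}),\tag{H1}$$

$$\sup_{r\in[0,1]^d}\Big|\tfrac1n\#\{1\le i\le n: y_i\in[0,r]\}-r_1\cdots r_d\Big|\to0.\tag{H2}$$

> **The shift claim.** Assume (H1) and (H2), and query $x_i=y_i+s \bmod 1$ with $s$ uniform. Then there is a learner whose estimates $f_n$ satisfy $\int(f_n-f)^2\to0$ almost surely, for every measurable $f$ with values in $[0,1]$.

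Our aim was a simpler proof of this claim. We show instead that **the claim is false as stated**, and we give short proofs of corrected versions. The original proof is deferred to an online long version, which we have not been able to consult. Our counterexample addresses the published statement and definitions.

**Limitations of known consistency results.** For integration, randomly shifted points of vanishing discrepancy give convergence in mean (Hofstadler and Rudolf, 2023). Almost sure convergence is known for scrambled nets and integrands in $L^p$, $p>1$ (Owen and Rudolf, 2021); those authors note that shifted lattices would need a different approach. Shifted Riemann sums converge almost surely along nested grids (Jessen, 1934), but can diverge along general grids, even for bounded integrands (Rudin, 1964).

**Limitations of known counterexamples.** Averages along rationally independent translations can diverge almost everywhere. See (Mondal, 2022), whose use of Kronecker's theorem builds on (Jones, 2004), and see (del Junco and Rosenblatt, 1979) for the role of Baire category. These are the closest results we know, and we borrow both tools from them. They do not refute the shift claim, since a learner knows $s$ and need not average its labels. To handle all learners, we also wait for the learner to converge on a decoy before changing the target. That device is familiar from impossibility proofs for ergodic data (Györfi et al., 1998; Nobel, 1999). The additional step here is to splice many decoys into one small modification of a given target.

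**Overview of results.** Targets are measurable with values in $[0,1]$.

1. *What does one shift give under (H1) and (H2)?* It gives convergence in mean, and density of the sequence is enough for this (Theorem 2.2). The proof is one application of Fubini's theorem.
2. *Does it give almost sure convergence?* Not in general. If the first coordinates of the $y_i$, together with 1, are rationally independent, no measurable learner achieves it for all targets (Theorem 2.3). Such sequences can satisfy (H1) and (H2) (Corollary 3.1).
3. *How can almost sure convergence be recovered?* Under (H2) alone, two random vectors suffice (Theorem 2.4). One suffices under (H1) and a one-sided strong law (Theorem 2.5).

## 2 MATHEMATICAL ANALYSIS

Let $\mathbb T=\mathbb R/\mathbb Z$ and identify $D=[0,1)^d$ with $\mathbb T^d$. In this section distances are taken on the torus, which can only decrease dispersion. We write $\|\cdot\|$ for the norm of $L^2(D)$.

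**Definition 2.1.** A *learner* maps the data $(x_i,f(x_i))_{i<n}$ to a function $f_n$ on $D$, possibly using random bits independent of the sampler. A sampler is *universally consistent* (UC) if some learner achieves $\|f_n-f\|\to0$ almost surely for each measurable $f:D\to[0,1]$. The *one-shift sampler* of $(y_i)$ queries $x_i=y_i+s$, with $s$ uniform on $D$.

Teytaud et al. require learners to be computable and to use finitely many random bits per run. Our positive results use deterministic nearest-neighbour rules, computable with real arithmetic and comparisons. Our negative result assumes only that $f_n(x)$ is a Borel function of the data, the random bits and $x$, which covers computable learners.

For a finite list $P$ of points of $D$, let $\pi(x)$ be the point of $P$ nearest to $x$, with ties going to the earliest. Put $\rho(P)=\sup_x|x-\pi(x)|$. The nearest-neighbour estimate from the sample $s+P$ is

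$$N_{P,s}f(x)=f\big(s+\pi(x-s)\big).$$

**Theorem 2.2 (One shift is enough in mean).** *For $f\in L^2(D)$ and $s$ uniform,*

$$\mathbb E\|N_{P,s}f-f\|^2\le\sup_{|z|\le\rho(P)}\|f(\cdot+z)-f\|^2.\tag{1}$$

*Hence, if $(y_i)$ is dense, its one-shift sampler and the nearest-neighbour learner give $\mathbb E\|f_n-f\|^2\to0$.*

**Proof:** Substitute $x=s+u$ and integrate first in $s$:

$$\mathbb E\|N_{P,s}f-f\|^2=\int\!\!\int|f(s+\pi(u))-f(s+u)|^2\,ds\,du=\int\|f(\cdot+\pi(u)-u)-f\|^2\,du.$$

This gives (1). For a dense sequence, $\rho(y_0,\dots,y_{n-1})\to0$ by compactness. The right side of (1) then tends to 0, since translation is continuous in $L^2$. ∎

**Interpretation:** Either of (H1) and (H2) implies density. So the shift claim is true with "in mean" in place of "almost surely". The computation is the classical one for step functions on a randomly shifted grid (Doob, 1953, Chapter IX).

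We now show that this cannot be upgraded in general, even if only $\int f$ is to be estimated. An *estimator* is a sequence of real Borel functions $M_n(s,\xi,w_0,\dots,w_{n-1})$, where $\xi$ is a sequence of random bits independent of $s$ and the $w_i$ are labels. We abbreviate this to $M_n[w]$, and to $M_n(f)$ when $w_i=f(y_i+s)$.

We use *Kronecker's theorem*: if $1,a_0,\dots,a_{L-1}$ are linearly independent over $\mathbb Q$, then the points $(ma_0,\dots,ma_{L-1})$, $m=1,2,\dots$, are dense in $\mathbb T^L$.

**Theorem 2.3 (One shift is not enough almost surely).** *Let $a_i$ be the first coordinate of $y_i$, and suppose that $1,a_0,a_1,\dots$ are linearly independent over $\mathbb Q$. For every estimator there is a Borel $f:D\to\{0,1\}$ such that, with positive probability, $M_n(f)$ does not converge to $\int f$. In particular, the one-shift sampler of $(y_i)$ is not UC.*

**Proof:** The last assertion follows by taking $M_n=\int\min(1,\max(0,f_n))$, since then $|M_n(f)-\int f|\le\|f_n-f\|$.

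Suppose, for a contradiction, that $M_n(f)\to\int f$ almost surely for every Borel $f:D\to\{0,1\}$. Let $X$ be the space of these functions modulo null sets. It is complete for the $L^1$ distance. For $N\ge1$ put

$$U_N=\Big\{f\in X:\ \mathbb P\Big(\sup_{n\ge N}\big|M_n(f)-\textstyle\int f\big|>\frac1{10}\Big)>\frac1{16}\Big\}.$$

By our supposition, $\bigcap_NU_N$ is empty. We show that each $U_N$ is open and dense, contradicting Baire's theorem.

If $f\in U_N$, both strict inequalities persist with the supremum restricted to some finite range $N\le n\le L$, and with $1/10$ slightly increased. Each $x_i$ is uniform, so the first $L$ labels of $f$ and $f'$ agree with probability at least $1-L\|f-f'\|_1$. Also $|\int f-\int f'|\le\|f-f'\|_1$. Hence $U_N$ is open.

For density, fix $h\in X$ and an integer $K\ge10$. We construct $f\in U_N$ with $\|f-h\|_1\le1/K$. Let $\mu=\int h$, and set $c=1$ if $\mu\le1/2$ and $c=0$ otherwise. Consider the arcs

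$$I=[0,\tfrac14),\qquad J_k=[\tfrac kK,\tfrac{k+1}K)\quad(0\le k<K).$$

Write $x^{(1)}$ for the first coordinate of $x$. Let $u,v$ be uniform on $\mathbb T$, with $s,\xi,u,v$ independent.

*Step 1: decoys.* For an integer $m\ge1$, define random labels

$$w^m_i=\begin{cases}c&\text{if }u+ma_i\notin I,\\ h(x_i)&\text{otherwise.}\end{cases}$$

The phase $\varphi=u-ms^{(1)}$ is uniform and independent of $(s,\xi)$. We have $w_i^m=g_\varphi(x_i)$, where $g_\varphi(x)=c$ if $\varphi+mx^{(1)}\notin I$, and $g_\varphi(x)=h(x)$ otherwise. Since $g_\varphi=c$ on a set of measure $3/4$, we have $|\int g_\varphi-\mu|\ge1/4$. Our supposition and Fubini's theorem give $M_n[w^m]\to\int g_\varphi$ almost surely. Thus

$$\mathbb P\big(|M_n[w^m]-\mu|>\tfrac15\big)\to1\qquad(n\to\infty).\tag{2}$$

*Step 2: decoys that start late.* Set $n_0=0$, $n_1=N$ and $m_0=1$. For $k=1,\dots,K-1$ in turn, use Kronecker's theorem to choose $m_k\ge1$ with $m_ka_i\in(0,\frac1{16})$ modulo 1 for all $i<n_k$. Then use (2) to choose $n_{k+1}>n_k$ such that the event

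$$E_k=\big\{u\in[0,\tfrac3{16})\ \text{ and }\ |M_{n_{k+1}}[w^{m_k}]-\mu|>\tfrac15\big\}$$

has probability greater than $1/8$. On $E_k$ we have $u+m_ka_i\in I$, and hence $w_i^{m_k}=h(x_i)$, for all $i<n_k$.

*Step 3: splicing.* Let $L=n_K$. For $0\le k<K$ and $n_k\le i<n_{k+1}$, put

$$w_i=\begin{cases}c&\text{if }u+m_ka_i\notin I\ \text{ and }\ v-k/K\in J_0,\\ h(x_i)&\text{otherwise.}\end{cases}\tag{3}$$

Suppose that $k\ge1$, that $E_k$ occurs and that $v\in J_k$. Then $w_i=w_i^{m_k}$ for all $i<n_{k+1}$: both equal $h(x_i)$ for $i<n_k$, and their definitions agree for $n_k\le i<n_{k+1}$. The events $E_k\cap\{v\in J_k\}$ are disjoint, and $v$ is independent of each $E_k$. Therefore

$$\mathbb P\Big(\max_{N\le n\le L}|M_n[w]-\mu|>\tfrac15\Big)>\frac{K-1}{8K}>\frac1{10}.\tag{4}$$

*Step 4: a target with nearly these labels.* Let $\varepsilon=1/(200L)$. By Kronecker's theorem, choose integers $p,q\ge1$ such that, modulo 1, $pa_i$ is within $\varepsilon$ of $m_ka_i$ and $qa_i$ is within $\varepsilon$ of $-k/K$, whenever $0\le k<K$ and $n_k\le i<n_{k+1}$. For $\theta,\eta\in\mathbb T$ define

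$$F_{\theta,\eta}(x)=\begin{cases}c&\text{if }\theta+px^{(1)}\notin I\ \text{ and }\ \eta+qx^{(1)}\in J_0,\\ h(x)&\text{otherwise.}\end{cases}$$

Each of these functions differs from $h$ on a set of measure at most $1/K$.

Take $\theta=u-ps^{(1)}$ and $\eta=v-qs^{(1)}$. This pair is uniform and independent of $(s,\xi)$. The label $F_{\theta,\eta}(x_i)$ is given by (3), with $pa_i$ in place of $m_ka_i$ and $qa_i$ in place of $-k/K$. Translating a uniform point by a fixed amount of size at most $\varepsilon$ changes its membership of an arc with probability at most $2\varepsilon$. So $F_{\theta,\eta}(x_i)=w_i$ for all $i<L$, except with probability at most $4L\varepsilon=1/50$.

By (4) and Fubini's theorem, some fixed value of $(\theta,\eta)$ gives a function $f=F_{\theta,\eta}$ with

$$\mathbb P\Big(\max_{N\le n\le L}|M_n(f)-\mu|>\tfrac15\Big)>\frac1{10}-\frac1{50}>\frac1{16}.$$

Since $|\int f-\mu|\le\|f-h\|_1\le1/K\le1/10$, we have $f\in U_N$. As $K$ was arbitrarily large, $U_N$ is dense. ∎

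**Interpretation:** Each block of queries sees the modification of $h$ with probability at most about $1/K$, in keeping with Theorem 2.2. But the common shift lets these rare events be made essentially disjoint, so that together they have probability bounded below.

The first way to restore almost sure convergence is to give the blocks pairwise independent shifts. Two random vectors generate such shifts, as in two-point sampling (Chor and Goldreich, 1989) and random Weyl sampling (Sugita and Takanobu, 2000).

**Theorem 2.4 (Two random vectors are enough).** *Assume (H2). Let $0=n_0<n_1<\cdots$ be a computable sequence of integers with $n_{k+1}\ge2n_k$, and let $s,t$ be independent and uniform on $D$. Then the sampler*

$$x_i=y_i+s+kt\qquad(n_k\le i<n_{k+1})$$

*is UC.*

**Proof:** Let $P_k=(y_i)_{n_k\le i<n_{k+1}}$. By (H2), a fixed box of volume $V>0$ contains $(n_{k+1}-n_k)V+o(n_{k+1})$ terms of $P_k$, which is positive for large $k$. Hence $\rho(P_k)\to0$.

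The shifts $s_k=s+kt$ are uniform and pairwise independent. Indeed, for $j<k$, the pair $(s_j,t)$ is uniform on $D^2$ and $s_k=s_j+(k-j)t$. So the errors $e_k=\|N_{P_k,s_k}f-f\|^2\in[0,1]$ are pairwise independent, and $\mathbb Ee_k\to0$ by (1).

When $K\ge1$ blocks are complete, the learner outputs $\frac1K\sum_{k<K}N_{P_k,s_k}f$. By convexity its squared error is at most $\bar e_K=\frac1K\sum_{k<K}e_k$. We finish with the usual argument along squares. Since $\mathbb E\bar e_K\to0$ and $\operatorname{Var}\bar e_K\le1/K$, Chebyshev's inequality and the Borel–Cantelli lemma give $\bar e_{J^2}\to0$ almost surely. For $J^2\le K<(J+1)^2$ we have $\bar e_K\le\bar e_{J^2}+2/J$. ∎

The second way keeps the single shift and changes (H2). That hypothesis controls averages of Riemann integrable functions, whereas the proof below needs to control measurable ones. Conditions of this kind, combined with approximation of the target, appear in (Hanneke, 2021; Dasgupta and So, 2024).

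**Theorem 2.5 (One shift is enough under a strong law).** *Assume (H1). Assume also that, for some constant $C$ and every measurable $g:D\to[0,1]$,*

$$\limsup_{n\to\infty}\frac1n\sum_{i<n}g(y_i+s)\le C\int g\quad\text{almost surely.}\tag{H3}$$

*Then the one-shift sampler is UC, with the nearest-neighbour learner.*

**Proof:** Let $h:D\to[0,1]$ be continuous on the torus. Its nearest-neighbour estimates $h_n$ converge uniformly to $h$. By (H1), every nearest-neighbour cell of the first $n$ points has volume at most $C'/n$, for a constant $C'$. Thus

$$\|f_n-h_n\|^2\le\frac{C'}n\sum_{i<n}(f-h)^2(x_i).$$

By (H3) and the triangle inequality, $\limsup\|f_n-f\|\le(1+\sqrt{CC'})\|f-h\|$ almost surely. Let $h$ run through a sequence converging to $f$ in $L^2$. ∎

## 3 EXPLICIT SAMPLING METHODS

### 3.1 Two Nearby Sequences with Opposite Behaviour

Write $n=\sum_{j\ge1}b_j2^{d(j-1)}$ in base $2^d$, and read each digit $b_j$ as a binary vector in $\{0,1\}^d$. Define

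$$z_n=\sum_{j\ge1}2^{-j}b_j,\qquad z_n'=z_n+(e^{-n-1},0,\dots,0).$$

Both sequences are computable. For $d=1$, $(z_n)$ is the van der Corput sequence.

**Corollary 3.1 (The shift claim is false).** *For every $d\ge1$, both sequences satisfy (H1) and (H2). The one-shift sampler of $(z'_n)$ is not UC, while that of $(z_n)$ is UC.*

**Proof:** *The hypotheses.* The half-open dyadic cube of side $2^{-k}$ containing $z_n$ is determined, bijectively, by $n\bmod2^{dk}$. Since $z_n\in2^{-n}\mathbb Z^d$ and $e^{-n-1}<2^{-n}$, the point $z'_n$ lies in the same cube whenever $n\ge k$. So, for either sequence, any $2^{dk}$ consecutive indices that are at least $k$ put exactly one point in each cube.

The dispersion is therefore at most $\sqrt d\,2^{-k}$ once $n\ge2\cdot2^{dk}$, which gives (H1). A box $[0,r]\cap D$ lies between two unions of cubes whose volumes differ by at most $d2^{-k}$. So the discrepancy is at most $d2^{-k}+(k+2^{dk})/n$ for every $k\ge1$, which gives (H2).

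*The sequence $(z'_n)$.* Its first coordinates are $a_n=e^{-n-1}+{}$a rational number. Since $e$ is transcendental, $1,a_0,a_1,\dots$ are linearly independent over $\mathbb Q$. Theorem 2.3 applies.

*The sequence $(z_n)$.* Here we use the martingale proof of Jessen's theorem. The first $2^{dk}$ points form the group $G_k=2^{-k}\mathbb Z^d/\mathbb Z^d$. For measurable $g:D\to[0,1]$, the average

$$R_kg(s)=2^{-dk}\sum_{z\in G_k}g(s+z)$$

is the conditional expectation of $g$ given the $G_k$-invariant sets. These $\sigma$-fields decrease, so $R_kg$ converges almost surely and in $L^2$ by the reverse martingale theorem. The limit is $\int g$, because $R_k$ annihilates each nonconstant character for large $k$. For $2^{d(k-1)}<n\le2^{dk}$, the average in (H3) is at most $2^dR_kg(s)$. Thus (H3) holds with $C=2^d$, and Theorem 2.5 applies. ∎

### 3.2 Keeping a Low Discrepancy

The sampler of Theorem 2.4 can retain the usual low-discrepancy rate. Suppose that $(y_i)$ has discrepancy $O((\log n)^d/n)$, and take $n_k=2^{2^k}$ for $k\ge1$. A translate of a box modulo 1 is a disjoint union of at most $2^d$ boxes. Among the first $n$ queries, block $k$ therefore contributes $O\big((\log\min(n,n_{k+1}))^d\big)$ to the counting error of any box. Summing over the blocks with $n_k<n$ gives $O((\log n)^d)$. So $(x_i)$ has discrepancy $O((\log n)^d/n)$ for every $s$ and $t$.

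## 4 CONCLUSION

Dispersion $O(n^{-1/d})$ and vanishing discrepancy do not determine whether a single shift is almost surely universally consistent. The two sequences of Corollary 3.1 satisfy both conditions and differ by $e^{-n-1}$ at step $n$, yet only one gives a UC sampler.

The practical message of Teytaud et al., that little randomness is needed, survives. One shift of any dense sequence gives consistency in mean, and two random vectors give almost sure consistency for any sequence of vanishing discrepancy. We have not decided whether a single shift modulo 1 is UC for the standard Halton, Sobol' or Niederreiter sequences in dimension $d\ge2$.
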